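# First-Hit Halting Laws for Sinkhorn's Algorithm on Two Samples from a Common Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic halting time $\tau$ of the ordinary alternating Sinkhorn algorithm on two independent samples of size $n$ from one smooth positive density on the $d$-dimensional torus. The kernel is the heat kernel with $\varepsilon=n^{-\kappa}$, for any fixed $0<\kappa<2/d$. The algorithm starts from a constant scaling and stops when its $L^2$ marginal residual first reaches a tolerance $\eta_n$.

For the uniform density, in every dimension, we prove three laws. If $\eta_n\gg n^{-1/2}$ and $\eta_n$ is polynomially smaller than $n^{-1/2}\varepsilon^{-d/4}$, then $\tau\sim(8\pi\varepsilon)^{-1}\{2/(n\eta_n^2)\}^{2/d}$ in probability. If $\sqrt n\,\eta_n$ has a finite positive limit, then $\varepsilon\tau$ converges in law to the first passage time of an explicit Gaussian series. If $\sqrt n\,\eta_n\to0$ and $\log(1/\eta_n)=n^{o(1)}$, then $8\pi^2\varepsilon\tau+\log(n\eta_n^2)$ converges in law to $\log(2\chi^2_{2d})$.

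For nonuniform densities we prove versions of the last two laws in every dimension. Their limits are deterministic for $\kappa<1/2$ and random for $\kappa\ge1/2$. In dimensions $d\le3$ the first law holds with the same constant for every such density, provided also $\eta_n\gg\varepsilon$.

**Keywords:** Sinkhorn algorithm; average-case complexity; first-hit stopping; random matching; heat trace.

## 1 Introduction

Sinkhorn's algorithm [2, 3] is run until the error in a marginal falls below a tolerance. On sampled data its iteration count is therefore a random variable. Complexity theory bounds this variable from above, and local spectral theory describes the final rate of convergence. Neither gives its value or its distribution.

Schubr [1] computed such a count for the symmetric half-Sinkhorn iteration on one sample in dimension three. It is logarithmic, deterministic up to rounding, and governed by a heat trace. The linearization of that iteration contracts by a factor $1/2$. The ordinary algorithm on two samples has no contraction of this kind, and its trajectory must be followed for polynomially many steps.

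We determine the halting law of the ordinary algorithm in the random matching model, where both samples come from the same density. The central result is that the residual after $j$ iterations behaves like the difference of the two empirical measures smoothed by a diffusion for time $j\varepsilon$, plus an explicit bias. For uniform data its norm first decays like $j^{-d/4}$. It becomes macroscopically random at the level $n^{-1/2}$, and then decays exponentially with a random amplitude. These three stages give three halting laws.

The main difficulty is the accuracy required. The initial noise has size $\zeta=(n\varepsilon^{d/2})^{-1/2}$. When $\kappa$ is close to $2/d$, any given power of $\zeta$ is much larger than the residual $n^{-1/2}$ that we need to compute. A bound on the remainder of a fixed-order expansion therefore cannot cover the whole range. Instead we estimate the influence of one observation on the full nonlinear trajectory, which controls the fluctuations. We then identify the mean by symmetry.

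### 1.1 Related work and relation to the one-sample result

The question of locating the actual first residual crossing, and the idea that a density-independent heat trace should locate it, come from [1]. That paper uses the tolerance $n^{-1/2}\varepsilon^{-\gamma}$ and finds $(3/4-\gamma)\log_2(1/\varepsilon)$ iterations to first order. At the same tolerance, two uniform samples in dimension three require order $\varepsilon^{-(1-4\gamma/3)}$ ordinary iterations, by Corollary 2.3. No theorem of [1] is used below.

General upper bounds for Sinkhorn's algorithm are given by Altschuler, Weed and Rigollet [4], Ghosal and Nutz [5], and Chizat, Delalande and Vaškevičius [6]. Knight [7] identifies the asymptotic rate for a fixed matrix. He [8, 9] proves a density phase transition, worst-case lower bounds, and a global bound in terms of the spectrum of the scaled matrix. Wang [11] studies small regularization for a fixed discrete problem. Kato and Wang [12] bound the statistical error of entropic maps under early stopping. These works do not give the leading constant or the law of the iteration count on sampled geometric data.

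The closest dynamical result is due to Berman [10]. He shows that Sinkhorn potentials on grids and sufficiently accurate quadrature clouds converge uniformly to a parabolic Monge–Ampère flow. For equal densities and constant initialization that flow is stationary. The residual studied here is thus a lower-order effect which his limit does not resolve.

Halting times have been studied as random variables for linear algebra and least squares on random matrices [13, 14]. In random matching [15], linearization was proposed by Caracciolo, Lucibello, Parisi and Sicuro [16]. Ambrosio, Stra and Trevisan [17] justified it for the two-dimensional cost by heat smoothing. There the heat flow is a device of the proof. Here it is the effective dynamics of the algorithm. To our knowledge, the halting laws below are new.

Several of our tools are established.

- The Markov structure of Sinkhorn's updates underlies the known monotonicity of marginal errors [5].
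- Lifting a point cloud by a transport map follows [15, 18].
- Lemma 4.3 uses entropy dissipation in the manner of Nash [20], with a discrete-time inequality of Miclo [21].
- Lemma 3.2 adapts the reverse Hölder argument for exponential martingales [22].
- Obtaining optimal decay from one-site sensitivity and a variance inequality is a method of stochastic homogenization [19].

The additional ingredients are a comparison between the Jacobian of the iteration and its residual propagator, uniform in the number of steps, and an exchange identity for the mean.

## 2 Model, stopping rule and main results

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge1$. Fix a positive probability density $f\in C^\infty(\mathbb T^d)$ and put $\mu=f\,dx$. Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with law $\mu$. Their two empirical measures are $\mu_n$ and $\nu_n$. Throughout,

$$\varepsilon=n^{-\kappa},\qquad 0<\kappa<2/d,\qquad N=n\varepsilon^{d/2},\qquad \zeta=N^{-1/2},$$

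with $\kappa$ fixed. Let $k_h$ be the periodized Gaussian density with covariance $hI$, and let $H_h$ be convolution by $k_h$. Write

$$K_\alpha w(x)=\int k_\varepsilon(x-y)w(y)\,\alpha(dy).$$

The norm $\|\cdot\|_p$ is that of $L^p(\mu)$. Constants may depend on $d$, $f$ and the fixed exponents.

**Definition 2.1 (First-hit rule).** Start from $a_0=0$ and set

$$b_j=\log K_{\mu_n}e^{-a_j},\qquad a_{j+1}=\log K_{\nu_n}e^{-b_j}.\tag{1}$$

These functions are defined on the whole torus. The plan $e^{-a_j(x)-b_j(y)}k_\varepsilon(x-y)\,\mu_n(dx)\nu_n(dy)$ has second marginal $\nu_n$ and first marginal $\rho_j\mu_n$, where $\rho_j=e^{a_{j+1}-a_j}$. For a deterministic tolerance $\eta_n>0$, put

$$r_j=\rho_j-1,\qquad R_j=\|r_j\|_{L^2(\mu_n)},\qquad \tau=\min\{j\ge0:R_j\le\eta_n\}.$$

Let $L=\Delta+\nabla\log f\cdot\nabla$ and $Q_t=e^{tL}$, and let $q_t$ be the kernel of $Q_t$ relative to $\mu$. The eigenvalues of $-L$ are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenfunctions $e_i$. Define

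$$V=-\frac{\Delta f}{2f}=-\frac12L\log f,\qquad
\sigma_n=\begin{cases}n^{-1/2},&f\equiv1,\\ \max(n^{-1/2},\varepsilon),&f\not\equiv1.\end{cases}$$

With independent standard normal variables $G_i$, put

$$\xi_i=\begin{cases}\sqrt2\,G_i,&f\equiv1\text{ or }\kappa>1/2,\\
\sqrt2\,G_i+\langle V,e_i\rangle_\mu,&f\not\equiv1,\ \kappa=1/2,\\
\langle V,e_i\rangle_\mu,&f\not\equiv1,\ \kappa<1/2,\end{cases}
\qquad F(t)^2=\sum_{i\ge1}\xi_i^2e^{-2\lambda_it}.$$

**Theorem 2.2 (Halting laws).** *In the model above the following hold.*

*(i) Suppose $d\le3$ or $f\equiv1$. If $\eta_n/\sigma_n\to\infty$ and $\eta_n\le n^{-c_0}\zeta$ for some fixed $c_0>0$, then*

$$8\pi\varepsilon\tau\,(n\eta_n^2/2)^{2/d}\longrightarrow1\quad\text{in probability}.\tag{2}$$

*(ii) For every $d$ and $f$, if $\eta_n/\sigma_n\to\ell\in(0,\infty)$, then*

$$\varepsilon\tau\ \Rightarrow\ T_\ell:=\inf\{t>0:F(t)\le\ell\}.\tag{3}$$

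*If $f\equiv1$ or $\kappa\ge1/2$, the law of $T_\ell$ is atomless and is carried by $(0,\infty)$.*

*(iii) For every $d$ and $f$, if $\eta_n/\sigma_n\to0$ and $\log(1/\eta_n)=n^{o(1)}$, then*

$$\lambda_1\varepsilon\tau-\log(\sigma_n/\eta_n)\ \Rightarrow\ \frac12\log\sum_{i:\lambda_i=\lambda_1}\xi_i^2.\tag{4}$$

*If the sum vanishes, which can happen only in the deterministic case, the left side tends to $-\infty$ in probability.*

**Corollary 2.3 (Uniform random matching).** *Let $f\equiv1$ and $\eta_n=n^{-1/2}\varepsilon^{-\gamma}$, with $\gamma$ fixed. For $0<\gamma<d/4$,*

$$\tau=(1+o_{\mathbb P}(1))\,\frac{2^{2/d}}{8\pi}\,\varepsilon^{-(1-4\gamma/d)}.$$

*For $\gamma=0$, $\varepsilon\tau$ converges in law to the nonconstant variable $T_1$. For $\gamma<0$,*

$$8\pi^2\varepsilon\tau-2|\gamma|\log(1/\varepsilon)\ \Rightarrow\ \log(2\chi^2_{2d}).$$

*Proof.* Apply Theorem 2.2, noting that $\lambda_1=4\pi^2$ has multiplicity $2d$. □

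The halting laws follow from a description of the residual itself. For $t>0$ define

$$Z(t)=\int q_t(\cdot,z)\,(\nu_n-\mu_n)(dz)+\varepsilon Q_tV,\qquad
s_n(t)=e^{-\lambda_1t}\big\{n^{-1/2}(t\wedge1)^{-d/4}+\varepsilon\|V\|_2\big\}.$$

**Theorem 2.4 (Residual profile).** *There is $c>0$ such that, with probability tending to one,*

$$\|r_j-Z(j\varepsilon)\|_2+\max_{p=1,2}\Big|\|r_j\|_{L^p(\mu_n)}-\|Z(j\varepsilon)\|_p\Big|\le n^{-c}s_n(j\varepsilon)\tag{5}$$

*simultaneously for $n^{-c}\le j\varepsilon\le n^c$. If $d\le3$ or $f\equiv1$, then for every $c_0>0$ one can choose $c$ so that this holds simultaneously for $n^{c_0}\le j\le n^c/\varepsilon$.*

The profile also determines the $\ell^1$ marginal error and the error in the objective. Let $\mathcal J_j=-\varepsilon(\int a_j\,d\mu_n+\int b_j\,d\nu_n)$ be the dual value. It increases to the optimal value $\mathcal J_\infty$.

**Corollary 2.5 (Other measures of progress).**

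*(a) Under the hypotheses of Theorem 2.2(i), stop on $\|r_j\|_{L^1(\mu_n)}$ instead of $R_j$. Then (2) holds with $\eta_n$ replaced by $\eta_n\big/\big(\sqrt{2/\pi}\int\sqrt f\,dx\big)$.*

*(b) Let $f\equiv1$ and $d\ge2$. For deterministic $j\ge n^{c_0}$ with $c_0>0$ and $t=j\varepsilon\to0$,*

$$n(\mathcal J_\infty-\mathcal J_j)=(1+o_{\mathbb P}(1))\times
\begin{cases}\dfrac{1}{4\pi}\log(1/t),&d=2,\\[2mm] \dfrac{4(8\pi)^{-d/2}}{d-2}\,t^{1-d/2},&d\ge3.\end{cases}$$

## 3 Exact residual dynamics and the Jacobian

In this section $\mu_n,\nu_n$ in (1) are replaced by finitely supported probability measures $\alpha,\beta$, and $a_0$ is any continuous function. Write $a_{j+1}=Sa_j$. The map $S$ is monotone and commutes with the addition of constants. Hence it is $1$-Lipschitz in the supremum norm.

Define

$$A_j(y,x)=k_\varepsilon(x-y)e^{-a_j(x)-b_j(y)},\qquad B_j(x,y)=k_\varepsilon(x-y)e^{-a_{j+1}(x)-b_j(y)}.$$

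These are Markov kernels relative to $\alpha(dx)$ and $\beta(dy)$ respectively. Put

$$\tilde\rho_j=e^{b_j-b_{j+1}},\qquad P_j=B_jA_{j+1},\qquad \widehat P_j=B_jA_j.$$

Let $p_j,\widehat p_j$ be the kernels of $P_j,\widehat P_j$ relative to $\alpha$. Write $\Pi_{i,j}=P_{j-1}\cdots P_i$ and $\widehat\Pi_{i,j}=\widehat P_{j-1}\cdots\widehat P_i$.

**Lemma 3.1 (Exact identities).** *One has*

$$\tilde\rho_j=A_{j+1}\rho_j,\qquad \rho_{j+1}=B_j\tilde\rho_j,\qquad A_j(y,x)=A_{j+1}(y,x)\frac{\rho_j(x)}{\tilde\rho_j(y)}.\tag{6}$$

*The kernel $p_j$ is symmetric and positive semidefinite. Thus $r_j=\Pi_{i,j}r_i$, and both $\|r_j\|_\infty$ and $\|r_j\|_{L^p(\alpha)}$, $p\ge1$, are nonincreasing. Also $\int r_j\,d\alpha=0$. Under a differentiable change of $a_0$ and of the weights of $\alpha,\beta$,*

$$\dot a_{j+1}=\widehat P_j\dot a_j-\int\widehat p_j(\cdot,z)\,\dot\alpha(dz)+\int B_j(\cdot,z)\,\dot\beta(dz).\tag{7}$$

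*Proof.* Substitution gives

$$A_{j+1}\rho_j=e^{-b_{j+1}}K_\alpha e^{-a_j}=\tilde\rho_j,\qquad B_j\tilde\rho_j=e^{-a_{j+1}}K_\beta e^{-b_{j+1}}=\rho_{j+1}.$$

The third identity is immediate. The kernel

$$p_j(x,x')=e^{-a_{j+1}(x)-a_{j+1}(x')}\int k_\varepsilon(x-y)k_\varepsilon(x'-y)e^{-b_j(y)-b_{j+1}(y)}\beta(dy)$$

is a Gram kernel. So $P_j$ is a Markov operator preserving $\alpha$. The plan has mass one, so $\int\rho_j\,d\alpha=1$. Differentiating the two equations in (1) gives (7). □

The residual is therefore propagated by symmetric Markov operators. Perturbations of the data are propagated by the operators $\widehat P_j$, which need not have a common invariant measure. The next lemma compares the two products with no loss in their length.

**Lemma 3.2 (Jacobian comparison).** *Suppose $\|r_0\|_\infty\le\omega\le1/64$. Let $2\le p\le1/(32\omega)$ and $p'=p/(p-1)$. For all $i\le j$, all $w$ and all $x\in\mathbb T^d$,*

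$$|\widehat\Pi_{i,j}w(x)-\Pi_{i,j}w(x)|\le Cp\,\omega\,\big(\Pi_{i,j}|w|^{p'}(x)\big)^{1/p'},\tag{8}$$

*where $C$ is absolute.*

*Proof.* Start a chain at $\mathsf X_j=x$. For $l=j-1,\dots,i$, draw $\mathsf Y_l$ from $B_l(\mathsf X_{l+1},\cdot)\beta$ and then $\mathsf X_l$ from $A_{l+1}(\mathsf Y_l,\cdot)\alpha$. By (6),

$$\Pi_{i,j}w(x)=\mathbb Ew(\mathsf X_i),\qquad \widehat\Pi_{i,j}w(x)=\mathbb E[\Lambda w(\mathsf X_i)],\qquad
\Lambda=\prod_{l=i}^{j-1}\frac{\rho_l(\mathsf X_l)}{\tilde\rho_l(\mathsf Y_l)}.$$

The same identities show that

$$\rho_j(\mathsf X_j),\ \tilde\rho_{j-1}(\mathsf Y_{j-1}),\ \rho_{j-1}(\mathsf X_{j-1}),\ \dots,\ \rho_i(\mathsf X_i)$$

is a martingale $(M_l)$ with values in $[1-\omega,1+\omega]$. The running product $\Lambda_l$ is multiplied by $M_{l+1}/M_l$ at every second step and is otherwise unchanged.

Let $s=\pm1/(16\omega)$ and $\phi(m)=1-2s^2(m-1)^2$. On $[1-\omega,1+\omega]$ the function $\phi$ is concave and lies in $[1/2,1]$. The function $m^s\phi(m)$ is concave there too, because

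$$m^{2-s}(m^s\phi)''=s(s-1)\phi+2sm\phi'+m^2\phi''\le2s^2+s^2-3s^2=0.$$

Jensen's inequality at each type of step shows that $\Lambda_l^s\phi(M_l)$ is a supermartingale. Hence $\mathbb E\Lambda^s\le2$ for both signs, and

$$\mathbb E\exp\{|\log\Lambda|/(16\omega)\}\le4.$$

It follows that $\|\log\Lambda\|_{L^{2p}}\le Cp\omega$ and $\|\max(1,\Lambda)\|_{L^{2p}}\le3$. Since $|\Lambda-1|\le|\log\Lambda|\max(1,\Lambda)$, we get $\|\Lambda-1\|_{L^p}\le Cp\omega$. Hölder's inequality gives (8). □

## 4 The trajectory on a regular point cloud

From now on $n$ is sufficiently large. Set

$$\theta=\big(N^{-1/\max(d,2)}+\sqrt\varepsilon\big)(\log n)^4,\qquad \delta=\theta(\log n)^4.$$

Both are bounded by a negative power of $n$. Moreover $\delta^2\le\theta$ and $\zeta+\varepsilon\le\theta$. We write $x\preceq y$ for $x\le C(\log n)^Cy$, and we put $\Gamma=k_{6\varepsilon}$.

### 4.1 Heat estimates and regular measures

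For $0<t\le T$, with constants depending on the fixed number $T$,

$$e^{-Ct}k_{2t}(x-y)\le\sqrt{f(x)f(y)}\,q_t(x,y)\le e^{Ct}k_{2t}(x-y),\tag{9}$$

$$\sqrt t\,\|\nabla Q_tv\|_\infty+t\|LQ_tv\|_\infty\le C\|v\|_\infty.\tag{10}$$

The first follows from the comparison principle, since multiplication by $\sqrt f$ conjugates $L$ to $\Delta-\Delta\sqrt f/\sqrt f$. The second is the classical derivative estimate for a parabolic equation with smooth coefficients [23, Chapter 1]. They imply

$$\|Q_t\|_{1\to2}\le Ct^{-d/4},\quad
\|q_t(\cdot,x)-q_t(\cdot,y)\|_1\le C\frac{\operatorname{dist}(x,y)}{\sqrt t},\quad
\|\partial_tq_t(\cdot,x)\|_1\le\frac Ct.\tag{11}$$

Call a finitely supported probability measure $\alpha$ *regular* if there are a probability measure $\bar\alpha$ and a measurable map $\iota:\mathbb T^d\to\operatorname{supp}\alpha$ such that

$$|d\bar\alpha/d\mu-1|\le\theta,\qquad \iota_\#\bar\alpha=\alpha,\qquad \operatorname{dist}(\iota x,x)\le\theta\sqrt\varepsilon.$$

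For a function $w$ defined on $\operatorname{supp}\alpha$, write $\bar w=w\circ\iota$. Then $\|\bar w\|_p=(1+O(\theta))\|w\|_{L^p(\alpha)}$.

Extend a regular $\alpha$ periodically to $\mathbb R^d$. Let $\alpha_x$ be the image of $\varepsilon^{-d/2}f(x)^{-1}\alpha$ under $x'\mapsto(x'-x)/\sqrt\varepsilon$. Every unit ball has $\alpha_x$-mass between two positive constants. The measure $\alpha_x$ is obtained from a density $1+O(\theta(1+|u|))$ by moving points a distance at most $\theta$. Therefore

$$\Big|\int\varphi\,d\alpha_x-\int\varphi\,du\Big|\le C\theta\int(1+|u|)\sup_{|u'-u|\le1}\big(|\varphi|+|\nabla\varphi|\big)(u')\,du.\tag{12}$$

Finally, put

$$\omega(\alpha)=\sup_{0\le s\le1}\|f^{s-1}K_\alpha f^{-s}-1\|_\infty.$$

**Lemma 4.1 (Samples are regular).** *Regular measures form a convex set and satisfy $\omega(\alpha)\le C\theta$. There is an event $\Omega_n$, with $\mathbb P(\Omega_n^c)=O(n^{-K})$ for every $K$, on which $\mu_n$ and $\nu_n$ are regular and*

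$$\omega(\mu_n)+\omega(\nu_n)\le C(\zeta\log n+\varepsilon).$$

*Proof.* A mixture of regular measures has a coupling with the required density and displacement bounds. To replace this coupling by a map, cut the torus into the finitely many sets on which the list of atoms within distance $\theta\sqrt\varepsilon$ is constant. Split each set according to the masses that the coupling assigns to these atoms. This proves convexity. The bound on $\omega(\alpha)$ follows from (12).

For the samples we use the bisection construction of [15]. Start with a grid of cubes of side comparable to $\sqrt\varepsilon$. Bisect cyclically in the coordinate directions until the volume is comparable to $(\log n)^3/n$. By Bernstein's inequality, outside an event of probability $O(ne^{-c\log^2n})$, every box $B$ of diameter $s$ in this construction satisfies

$$|\mu_n(B)/\mu(B)-1|\le C(ns^d)^{-1/2}\log n.$$

Let $\bar\alpha$ be the histogram on the first grid. Its density relative to $\mu$ is $1+O(\sqrt\varepsilon+\zeta\log n)$.

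The histogram of one generation is carried to the next by a map which, in each box, is piecewise linear in one coordinate. This map moves points by at most $Cs\{s+(ns^d)^{-1/2}\log n\}$. In the last generation, assign the mass of each box to the observations in it. Summing over the generations bounds the total displacement by

$$C\big\{\varepsilon+\sqrt\varepsilon\,N^{-1/\max(d,2)}(\log n)^3\big\}\le\theta\sqrt\varepsilon.$$

The construction can be made measurable in the sample.

At fixed $(s,x)$, the variable $K_{\mu_n}f^{-s}(x)$ has mean $f(x)^{1-s}+O(\varepsilon)$. Its variance is $O(\zeta^2)$, and each summand is $O(\zeta^2)$. Bernstein's inequality bounds its deviation by $\zeta\log n$ outside an event of probability $O(e^{-c\log^2n})$. Its derivatives in $(s,x)$ are polynomially bounded, so a grid of polynomial size gives the supremum. The same arguments apply to $\nu_n$. □

For regular $\alpha,\beta$ and the start $a_0=s\log f$, $0\le s\le1$, two substitutions in (1) give

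$$\|r_0\|_\infty\le C\{\omega(\alpha)+\omega(\beta)\}\le C\theta.\tag{13}$$

By (6), the same bound holds for every $r_j$ and every $\tilde\rho_j-1$.

### 4.2 One Sinkhorn cycle

**Lemma 4.2 (Local expansion).** *Let $\alpha,\beta$ be regular. Let $b,A,B,\widehat p$ be the objects of Section 3 associated with a function $a$.*

*(a) Suppose $a=a'+a''$ with $\varepsilon\|D^2a'\|_\infty+\|a''\|_\infty\le M$, where $M$ is below a small constant. Then*

$$\varepsilon\|D^2b\|_\infty\le C(M+\theta),\qquad A(y,x')\le Ck_{2\varepsilon}(x'-x),$$

*where $x$ solves $x+\varepsilon\nabla a'(x)=y$.*

*(b) Suppose $\varepsilon\|D^2a\|_\infty\le\delta$. Then*

$$\|Sa-H_{2\varepsilon}a\|_\infty\le C(\theta+\varepsilon\|\nabla a\|_\infty).\tag{14}$$

*If $\tilde x,\tilde x'$ lie within $\theta\sqrt\varepsilon$ of $x,x'$ respectively, then*

$$|\widehat p(\tilde x,\tilde x')-q_\varepsilon(x,x')|\le C\delta\,\Gamma(x-x').\tag{15}$$

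*Proof.* Lift all integrals to $\mathbb R^d$, and let $g$ be the standard Gaussian density.

(a) The point $x$ exists by contraction. Put $x'=x+\sqrt\varepsilon u$ and complete the square. The probability measure $A(y,x')\alpha(dx')$ becomes a multiple of $g(u)e^{-\psi(u)}\alpha_x(du)$, with $|\psi(u)|\le M(1+|u|^2)$. Removing $e^{-\psi}$ changes its moments of order at most two by $O(M)$. By (12), replacing $\alpha_x$ by Lebesgue measure then changes them by $O(\theta)$. Since $\varepsilon D^2b(y)=\operatorname{Cov}(u)-I$, the Hessian bound follows. The normalizing constant is $1+O(M+\theta)$, which gives the kernel bound.

(b) Fix $x$, and put

$$y=x+\varepsilon\nabla a(x),\qquad \psi(u)=a(x+\sqrt\varepsilon u)-a(x)-\sqrt\varepsilon\,\nabla a(x)\cdot u,$$

$$I(w)=\int g(w-u)e^{-\psi(u)}\alpha_x(du).$$

Then $|\psi(u)|\le\delta|u|^2/2$ and $|\nabla\psi(u)|\le\delta|u|$. Use the coordinates $x'=x+\sqrt\varepsilon u$ and $y'=y+\sqrt\varepsilon w$. The affine part of $a$ cancels exactly:

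$$\begin{aligned}
A(y',x')\,\alpha(dx')&=g(w-u)e^{-\psi(u)}I(w)^{-1}\alpha_x(du),\\
e^{Sa(x)-a(x)}B(x,y')\,\beta(dy')&=\frac{f(y)}{f(x)}\,g(w)I(w)^{-1}\beta_y(dw).
\end{aligned}\tag{16}$$

Let $\Psi(w)=e^{|w|^2/100}$. Expand $e^{-\psi}$ to first order and apply (12). Since $\delta^2\le\theta$,

$$I=1-g*\psi+O(\theta\Psi).$$

Integration over the unit ball around $w$ gives $I\ge c/\Psi$. Consequently

$$I^{-1}=1+g*\psi+O(\theta\Psi^3),\qquad I^{-2}=1+O(\delta\Psi^3).$$

Integrate the second line of (16) and use (12) for $\beta_y$. This gives

$$e^{Sa(x)-a(x)}=\frac{f(y)}{f(x)}\big\{1+g*g*\psi(0)+O(\theta)\big\}.$$

Here $g*g*\psi(0)=H_{2\varepsilon}a(x)-a(x)=O(\delta)$. Taking logarithms proves (14).

By (16), the density of $BA$ relative to $\alpha_x(du)$ is

$$(1+O(\delta))\,e^{-\psi(u)}\int g(w)g(w-u)I(w)^{-2}\beta_y(dw)=g*g(u)+O(\delta e^{-|u|^2/8}).$$

After periodization,

$$\widehat p(x,x')=f(x)^{-1}k_{2\varepsilon}(x-x')+O\big(\delta k_{4\varepsilon}(x-x')\big).$$

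By (9), $q_\varepsilon$ has the same expansion. Moving the arguments by $\theta\sqrt\varepsilon$ changes the main term by $O(\theta\Gamma)$ and leaves the error $O(\delta\Gamma)$. This proves (15). □

### 4.3 Long products of Markov kernels

Adding the one-step errors in (15) over $1/\varepsilon$ steps would give no information. Symmetry of the kernels reduces the loss to a logarithm.

**Lemma 4.3 (Comparison with the heat flow).** *Suppose $|d\bar\alpha/d\mu-1|\le\theta$. Let $\mathsf P_1,\dots,\mathsf P_k$ be Markov operators whose kernels relative to $\bar\alpha$ are symmetric, positive semidefinite, and within $C\delta\Gamma(x-x')$ of $q_\varepsilon(x,x')$. If $k\varepsilon\le T$, then*

$$\|\mathsf P_1\cdots\mathsf P_k-Q_{k\varepsilon}\|_{p\to p}\le C\delta\log n\qquad(1\le p\le\infty).$$

*For a fixed smooth function $v$,*

$$\|\mathsf P_1\cdots\mathsf P_kv-Q_{k\varepsilon}v\|_\infty\le C_v\,\delta\sqrt{k\varepsilon\log n}.$$

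*Proof.* Write $[u]=u(x)-u(x')$ and $\mathcal D(u)=\iint\Gamma[u]^2\,dx\,dx'$. Define

$$\mathcal E_i(u,v)=\langle u,(I-\mathsf P_i)v\rangle_{\bar\alpha},\qquad \mathcal E(u,v)=\langle u,(I-Q_\varepsilon)v\rangle_\mu.$$

Each form is half the integral of $[u][v]$ against a symmetric kernel. Hence

$$|\mathcal E_i(u,v)-\mathcal E(u,v)|\le C\delta\iint\Gamma\,|[u]|\,|[v]|\,dx\,dx'.\tag{17}$$

In Fourier variables, $1-z^3\le3(1-z)$ gives $\mathcal D(u)\le3\iint k_{2\varepsilon}[u]^2$. With (9) and (17), this yields $\mathcal E_i(u,u)\ge c\,\mathcal D(u)$.

Let $u_0$ be a probability density relative to $\bar\alpha$, and put $u_i=\mathsf P_iu_{i-1}$. Every nonnegative random variable $U$ satisfies

$$\mathbb E[U\log U]-\mathbb EU\log\mathbb EU\ge\operatorname{Var}\sqrt U.$$

Indeed, when $\mathbb EU=1$ the left side is at least $2(1-\mathbb E\sqrt U)\ge1-(\mathbb E\sqrt U)^2$. Apply this in each row of $\mathsf P_i$, and use $\mathsf P_i^2\le\mathsf P_i$ as operators. We obtain

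$$\int u_{i-1}\log u_{i-1}\,d\bar\alpha-\int u_i\log u_i\,d\bar\alpha\ \ge\ \mathcal E_i(\sqrt{u_{i-1}},\sqrt{u_{i-1}}).$$

Entropy is nonnegative and $u_1\le C\varepsilon^{-d/2}$. Therefore

$$\sum_{i=2}^k\mathcal D(\sqrt{u_{i-1}})\le C\log n.\tag{18}$$

Put $v_i=Q_{(k-i)\varepsilon}v$. Telescoping gives

$$\langle u_k,v\rangle_{\bar\alpha}-\langle u_0,Q_{k\varepsilon}v\rangle_{\bar\alpha}=\sum_{i=1}^k\langle u_{i-1},(\mathsf P_i-Q_\varepsilon)v_i\rangle_{\bar\alpha}.\tag{19}$$

The $i$th term equals $(\mathcal E-\mathcal E_i)(u_{i-1},v_i)+O(\theta\varepsilon\|Lv_i\|_\infty)$. Factor $[u]=[\sqrt u]\,(\sqrt{u(x)}+\sqrt{u(x')})$ in (17) and apply Cauchy–Schwarz. The absolute value of the term is then at most

$$C\delta\sqrt\varepsilon\,\|\nabla v_i\|_\infty\,\mathcal D(\sqrt{u_{i-1}})^{1/2}+C\theta\varepsilon\|Lv_i\|_\infty.\tag{20}$$

Suppose $\|v\|_\infty\le1$. The terms $i=1$ and $i=k$ are $O(\delta)$ directly from the kernel bound. For the others, (10) gives

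$$\sqrt\varepsilon\,\|\nabla v_i\|_\infty\le C(k-i)^{-1/2},\qquad \varepsilon\|Lv_i\|_\infty\le C(k-i)^{-1}.$$

By (18) and Cauchy–Schwarz, (19) is $O(\delta\log n)$. The supremum over $u_0$ gives the case $p=\infty$.

Replacing $\bar\alpha$ by $\mu$ on the left of (19) costs $O(\theta)$. The supremum over $v$ then gives the case $p=1$ for the reversed product. The hypotheses do not depend on the order of the factors, so this case holds for both orders. Interpolation gives the remaining $p$.

For fixed smooth $v$, both $\|\nabla v_i\|_\infty$ and $\|Lv_i\|_\infty$ are bounded. The first term in (19) is $O(\delta\sqrt\varepsilon)$, because both operators preserve constants. Summing (20) over $i\ge2$ gives the last assertion. □

### 4.4 Estimates for every iteration

**Proposition 4.4 (Uniform trajectory estimates).** *Let $\alpha,\beta$ be regular, and start from $a_0=s\log f$ with $0\le s\le1$. For every $j\ge0$,*

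$$\varepsilon\|D^2a_j\|_\infty\le\delta,\qquad \varepsilon\|\nabla a_j\|_\infty\le C(\sqrt\varepsilon+\delta\sqrt{j\varepsilon}),\qquad \|r_j\|_\infty\le C\theta e^{-cj\varepsilon}.\tag{21}$$

*For $1\le k\le T/\varepsilon$ and $1\le p\le\infty$,*

$$\|\Pi_{j,j+k}w-Q_{k\varepsilon}\bar w\|_p+\|\overline{\Pi_{j,j+k}w}-Q_{k\varepsilon}\bar w\|_p\preceq\theta\|\bar w\|_p,\tag{22}$$

$$\|\Pi_{0,k}\log f-Q_{k\varepsilon}\log f\|_\infty\preceq\theta\sqrt{k\varepsilon}.\tag{23}$$

*Proof.* Let $J_*\ge1$ be the first index with $\varepsilon\|a_j\|_\infty>\theta\log n$, or infinity if there is none.

We first prove the Hessian bound up to $J_*$. It holds at $j=0$. Suppose it holds through some $J<J_*$. The inequality $\|\nabla a\|_\infty^2\le4\|a\|_\infty\|D^2a\|_\infty$ gives

$$\varepsilon\|\nabla a_j\|_\infty\le2\delta(\log n)^{-3/2}\qquad(j\le J).$$

By (14), the errors $E_j=a_{j+1}-H_{2\varepsilon}a_j$ satisfy $\|E_j\|_\infty\le C\delta(\log n)^{-3/2}$. Now

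$$a_J=H_{2J\varepsilon}a_0+\sum_{i=0}^{J-1}H_{2i\varepsilon}E_{J-1-i},\qquad
\varepsilon\|D^2H_{2i\varepsilon}\|_{\infty\to\infty}\le Ci^{-1}e^{-ci\varepsilon}\quad(i\ge1).$$

Take the term $i=0$ as $a''$ and the rest as $a'$. Lemma 4.2(a) then applies with $M=C\delta(\log n)^{-1/2}$. Applying it to both half steps gives

$$\varepsilon\|D^2a_{J+1}\|_\infty\le C(M+\theta)\le\delta.$$

This closes the induction.

By (6) and (13), $p_j=(1+O(\theta))\widehat p_j$. Thus (15) holds for $p_j$ when $j<J_*$. The kernels $p_j(\iota x,\iota x')$, taken relative to $\bar\alpha$, satisfy the hypotheses of Lemma 4.3. They carry $\bar w$ to $\overline{P_jw}$. This bounds the second term of (22) when $j+k\le J_*$.

Choose $T_0$ such that $\|Q_tv-\int v\,d\mu\|_\infty\le\|v\|_\infty/4$ for $t\ge T_0$. Since $\int\bar r_j\,d\bar\alpha=0$, we get $\|\bar r_{j+k}\|_\infty\le\|\bar r_j\|_\infty/2$ for $k=\lceil T_0/\varepsilon\rceil$ and $j+k\le J_*$. Also $\|r_{j+1}\|_\infty\le\|\bar r_j\|_\infty$. The last bound in (21) therefore holds up to $J_*$. If $J_*$ were finite, summing $a_{j+1}-a_j=\log(1+r_j)$ would give $\varepsilon\|a_{J_*}\|_\infty\le C\theta$, a contradiction. Hence $J_*=\infty$.

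The gradient bound follows from the Hessian bound and $\|a_j\|_\infty\le C(1+\theta j)$.

It remains to evaluate off the sample. We have $P_jw=\widetilde P_j\bar w$, where $\widetilde P_j$ is the Markov operator with kernel $p_j(x,\iota x')$ relative to $\bar\alpha$. By (15),

$$\|\widetilde P_j-Q_\varepsilon\|_{p\to p}\le C\delta,\qquad \|(\widetilde P_j-Q_\varepsilon)v\|_\infty\le C\delta\sqrt\varepsilon\,\|\nabla v\|_\infty.$$

Use these for the leftmost factor of the product and Lemma 4.3 for the others. This proves the rest of (22). It also proves (23), since $\|\overline{\log f}-\log f\|_\infty\le C\theta\sqrt\varepsilon$. □

## 5 The actual residual profile

We return to $\alpha=\mu_n$, $\beta=\nu_n$ and $a_0=0$. The error in (22) is relative to the residual at the start of the interval. It does not exclude that a small early error at low frequency later dominates. We exclude this by recovering the residual, at each time scale, from an increment of the potential.

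For an integer $1\le m\le1/\varepsilon$, put $t=m\varepsilon$ and

$$D_m=\frac{a_{3m}-a_{2m}}m=\frac1m\sum_{j=2m}^{3m-1}\log\rho_j,\qquad W_m=D_m-\frac1t\int_{2t}^{3t}Z(s)\,ds.$$

On $\Omega_n$ we have $\log\rho_j=r_j+O(\theta|r_j|)$. Thus (22) gives

$$\Big\|D_m-\frac1t\int_t^{2t}Q_s\bar r_m\,ds\Big\|_2\preceq(\theta+m^{-1})R_m.\tag{24}$$

Define the spectral multiplier

$$\Phi_t=\phi(-tL),\qquad \phi(x)=e^{-3x}\Big/\int_1^2e^{-sx}\,ds.$$

Since $0\le\phi(x)\le e^{-x}$ for $x\ge0$, we have $\|\Phi_t\|_{2\to2}\le1$ and $\|\Phi_t\|_{1\to2}\le Ct^{-d/4}$. Moreover, $\Phi_t$ maps $t^{-1}\int_t^{2t}Q_sv\,ds$ to $Q_{3t}v$. Since $Z(t+s)=Q_sZ(t)$, equations (22) and (24) give, on $\Omega_n$,

$$\|\bar r_{4m}-Z(4t)-\Phi_tW_m\|_2\preceq(\theta+m^{-1})R_m.\tag{25}$$

We now bound the fluctuation and the mean of $W_m$. For every sample, $|\log\rho_j|$ and $|\log\tilde\rho_j|$ are at most $\log(\max k_\varepsilon/\min k_\varepsilon)\le C/\varepsilon$. Hence $W_m$ is polynomially bounded, and the exceptional event of Lemma 4.1 contributes less than any power of $n$ to the expectations below.

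### 5.1 The influence of one observation

**Lemma 5.1 (Fluctuation).** *For $1\le m\le1/\varepsilon$,*

$$\big(\mathbb E\|\Phi_t(W_m-\mathbb EW_m)\|_2^2\big)^{1/2}\preceq(\theta+m^{-1/2})\,n^{-1/2}t^{-d/4}.$$

*Proof.* Consider any regular pair $\alpha,\beta$, a point $z$, and an index $J\le3/\varepsilon$. Let $h_i$ be either $\widehat p_i(\cdot,z)$ or $B_i(\cdot,z)$, with the same choice for all $i$. Put

$$U_J(z)=\sum_{i=0}^{J-1}\widehat\Pi_{i+1,J}h_i.$$

By (7), the first variation of $a_J$ with respect to mass at $z$ is $-U_J(z)$ for $\alpha$ with the first choice. It is $U_J(z)$ for $\beta$ with the second. We claim that

$$\Big\|U_J(z)-\frac1\varepsilon\int_0^{J\varepsilon}q_s(\cdot,z)\,ds\Big\|_1\preceq\theta J+\sqrt J.\tag{26}$$

Note that $B_i(x,z)=A_i(z,x)/\rho_i(x)$. For both choices, Lemma 4.2 and (21) give a point $z_i$ such that

$$0\le h_i,\ \bar h_i\le C\Gamma(\cdot-z_i),\qquad \operatorname{dist}(z_i,z)\le C(\sqrt\varepsilon+\delta\sqrt{J\varepsilon}),\qquad \int\bar h_i\,d\mu=1+O(\delta).$$

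Let $k=J-1-i\ge1$. Apply (8) with $p=\log n$ and $\omega=C\theta$, and integrate against $\mu$. By (22), $\|\Pi_{i+1,J}h_i^{p'}\|_1\le C\|\bar h_i\|_{p'}^{p'}$. Also $\|\bar h_i\|_{p'}\le C\varepsilon^{-d/(2p)}\le C$. Hence

$$\|\widehat\Pi_{i+1,J}h_i-\Pi_{i+1,J}h_i\|_1\preceq\theta.$$

Next, (22) replaces $\Pi_{i+1,J}h_i$ by $Q_{k\varepsilon}\bar h_i$ with an $L^1$ error of the same order. Finally, (11) gives

$$\Big\|Q_{k\varepsilon}\bar h_i-\frac1\varepsilon\int_{k\varepsilon}^{(k+1)\varepsilon}q_s(\cdot,z)\,ds\Big\|_1\le C\delta+C\frac{1+\delta\sqrt J}{\sqrt k}.$$

The term $k=0$ contributes $O(1)$. Summation proves (26).

Now replace one of the $2n$ observations by an independent copy, and let $W_m'$ be the new value of $W_m$. Outside a negligible event, both pairs of empirical measures are regular. The segment between them then consists of regular pairs. Integrate (26) along this segment, for $J=2m$ and $J=3m$. The heat-kernel terms are exactly the change in $t^{-1}\int_{2t}^{3t}Z(s)\,ds$. Thus

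$$\|W_m-W_m'\|_1\preceq\frac{\theta+m^{-1/2}}n.$$

The Efron–Stein inequality [24, Theorem 3.1], summed over an orthonormal basis, gives

$$\mathbb E\|\Phi_t(W_m-\mathbb EW_m)\|_2^2\le\frac12\sum\mathbb E\|\Phi_t(W_m-W_m')\|_2^2,$$

where the sum is over the $2n$ replacements. The bound on $\|\Phi_t\|_{1\to2}$ finishes the proof. □

### 5.2 Symmetry and the mean

**Lemma 5.2 (Mean).** *For $1\le m\le1/\varepsilon$,*

$$\|\mathbb EW_m\|_2\preceq(\theta^{1/2}+m^{-1/4})\,\mathbb E[\mathbf 1_{\Omega_n}R_m]+n^{-1}+\mathcal B_m,$$

*where $\mathcal B_m=0$ if $f\equiv1$, and $\mathcal B_m=(\zeta+\varepsilon+\theta\sqrt t)/m$ otherwise.*

*Proof.* If $f\equiv1$, then $\mathbb EZ=0$, and translation invariance makes $\mathbb ED_m$ a constant function. Its value is $\mathbb E\int D_m\,d\mu$. On $\Omega_n$ we have $\int\bar r_m\,d\mu=O(\theta R_m)$, so (24) gives the assertion.

For general $f$, exchange the two samples. Under this exchange $b_j$ becomes $S^j(\log K_{\nu_n}1)$, where $S$ is the map of the original problem. The exchange preserves the law of the data. Therefore

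$$\mathbb Eb_j=\mathbb Ea_j+\mathbb Eu_j,\qquad u_j=S^j(\log K_{\nu_n}1)-S^j(0).$$

Note that $\|u_j\|_\infty\le\|u_0\|_\infty\le C/\varepsilon$ for every sample. Put

$$\widetilde D_m=\frac1m\sum_{j=2m}^{3m-1}\log\tilde\rho_j=-\frac{b_{3m}-b_{2m}}m.$$

We obtain the exact identity

$$2\,\mathbb ED_m=\mathbb E(D_m-\widetilde D_m)-\frac{\mathbb E(u_{3m}-u_{2m})}m.\tag{27}$$

We estimate its two terms on $\Omega_n$.

*The first term.* For $2m\le j<3m$, (6) gives $\tilde\rho_j-1=\mathsf A\bar r_j$. Here $\mathsf A$ is the Markov operator with kernel $A_{j+1}(y,\iota x)$ relative to $\bar\alpha$. By Lemma 4.2(a) and (21), its mean displacement is at most $C(\sqrt\varepsilon+\delta\sqrt t)$. It is bounded on $L^1(\mu)$, because $x\mapsto x+\varepsilon\nabla a_{j+1}(x)$ is a diffeomorphism with Jacobian $1+O(\delta)$. For $s\in[t,2t]$, (10) therefore yields

$$\|(\mathsf A-I)Q_s\|_{\infty\to\infty}\le C(\delta+m^{-1/2}),\qquad \|(\mathsf A-I)Q_s\|_{1\to1}\le C.$$

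By interpolation, the $L^2$ norm of this operator is at most $C(\delta+m^{-1/2})^{1/2}$. By (22), both $r_j$ and $\bar r_j$ equal $Q_{(j-m)\varepsilon}\bar r_m$ up to an $L^2$ error $\preceq\theta R_m$. Expanding the logarithms gives

$$\|D_m-\widetilde D_m\|_2\preceq(\theta^{1/2}+m^{-1/4})R_m.$$

*The second term.* By Lemma 4.1, $\|\log K_{\nu_n}1-\log f\|_\infty\preceq\zeta+\varepsilon$. Since $S$ is $1$-Lipschitz, $u_j$ differs by at most this amount from

$$S^j(\log f)-S^j(0)=\int_0^1\widehat\Pi^{(s)}_{0,j}\log f\,ds.$$

The superscript refers to the start $s\log f$. By (13), the initial residuals of these trajectories are $\preceq\zeta+\varepsilon$. Apply (8) with $p=2$, and then (23). For $j\le3m$ this gives

$$\|u_j-Q_{j\varepsilon}\log f\|_\infty\preceq\zeta+\varepsilon+\theta\sqrt t.$$

Finally, since $L\log f=-2V$,

$$-\frac{(Q_{3t}-Q_{2t})\log f}{2m}=\frac1t\int_{2t}^{3t}\varepsilon Q_sV\,ds=\frac1t\int_{2t}^{3t}\mathbb EZ(s)\,ds.$$

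Substitution in (27) proves the lemma. □

### 5.3 Iteration over time scales

*Proof of Theorem 2.4.* For nonconstant $f$ and $t=m\varepsilon\le4$, the scale $s_n(t)$ is comparable to $\zeta m^{-d/4}+\varepsilon$.

Suppose $d\le3$. Then $\theta\preceq\zeta^{2/3}+\sqrt\varepsilon$. The resulting terms of $\mathcal B_m$ satisfy

$$\frac{\zeta+\varepsilon}m\le Cm^{-1/4}s_n(t),\qquad \frac{\sqrt{\varepsilon t}}m=\frac{\varepsilon}{\sqrt m},\qquad
\frac{\zeta^{2/3}\sqrt t}m=\varepsilon^{1/6}(\zeta m^{-3/4})^{2/3}\varepsilon^{1/3}\le C\varepsilon^{1/6}s_n(t).$$

Hence $\mathcal B_m\preceq m^{-1/6}s_n(t)$ for $m\le1/\varepsilon$. In every dimension, $\mathcal B_m\le2\theta\varepsilon/t\le2\theta^{1/2}\varepsilon$ when $\theta^{1/2}\le t\le1$.

For the first assertion of the theorem take $m_*=\lceil\theta^{1/2}/\varepsilon\rceil$. For the second, we may assume $c_0<\kappa$, and we take $m_*=\lceil n^{c_0/2}\rceil$. In both cases $m_*$ is at least a positive power of $n$. Define

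$$y_m=s_n(m\varepsilon)^{-1}\Big(\mathbb E\big[\mathbf 1_{\Omega_n}\|\bar r_m-Z(m\varepsilon)\|_2^2\big]\Big)^{1/2}.$$

By (11) and independence, $\mathbb E\|Z(t)\|_2^2\le Cs_n(t)^2$ for $t\le4$. Also $s_n(t)\le Cs_n(4t)$ for $t\le1$, and on $\Omega_n$,

$$R_m\le2\|\bar r_m-Z(t)\|_2+2\|Z(t)\|_2.$$

Insert Lemmas 5.1 and 5.2 in (25). For some $c_1>0$ we obtain

$$y_{4m}\le n^{-c_1}(y_m+1)\qquad(m_*\le m\le1/\varepsilon).$$

Initially $y_{m_*}\le C\sqrt n$. After a bounded number of steps, therefore, $y_m\le2n^{-c_1}$ along the grid $m=4^im_*$, up to its first point with $m\varepsilon>1$.

This grid has $O(\log n)$ points. By Chebyshev's inequality, with probability tending to one,

$$\|\bar r_m-Z(m\varepsilon)\|_2\le n^{-c_1/2}s_n(m\varepsilon),\qquad \|Z(m\varepsilon)\|_2\le(\log n)\,s_n(m\varepsilon)$$

at all of them except the first boundedly many. For $m<j\le4m$, (22) and $Z(j\varepsilon)=Q_{(j-m)\varepsilon}Z(m\varepsilon)$ carry the first bound to both $r_j$ and $\bar r_j$. The additional error is $\preceq\theta s_n(j\varepsilon)$.

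For later times, use that $Z(t)$ has $\mu$-mean zero and $\bar r_j$ has $\mu$-mean $O(\theta R_j)$. For $k\varepsilon\le2$, (22) gives

$$\|\bar r_{j+k}-Z((j+k)\varepsilon)\|_2\le e^{-\lambda_1k\varepsilon}\|\bar r_j-Z(j\varepsilon)\|_2+\epsilon_n\|\bar r_j\|_2,\qquad \epsilon_n\preceq\theta.$$

The same bound holds with $r_{j+k}$ on the left. Thus $E_j=e^{\lambda_1j\varepsilon}\|\bar r_j-Z(j\varepsilon)\|_2$ satisfies

$$E_{j+k}\le(1+C\epsilon_n)E_j+C\epsilon_ne^{\lambda_1j\varepsilon}\|Z(j\varepsilon)\|_2.$$

The function $e^{\lambda_1t}\|Z(t)\|_2$ is nonincreasing. Iterate over at most $n^c$ blocks of length $\lceil1/\varepsilon\rceil$, with $c$ so small that $n^{3c}\epsilon_n\to0$ and $c<c_1/4$. This bounds $\|r_j-Z(j\varepsilon)\|_2$ and $\|\bar r_j-Z(j\varepsilon)\|_2$ by $o(n^{-c})\,s_n(j\varepsilon)$.

Finally, $\|r_j\|_{L^p(\mu_n)}=(1+O(\theta))\|\bar r_j\|_p$. This gives (5) on the stated ranges, after decreasing $c$ if necessary. □

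## 6 The heat trace and the first-hit location

### 6.1 A density-independent constant

Write $Z^0(t)=Z(t)-\varepsilon Q_tV$.

**Lemma 6.1 (Concentration of the linear profile).** *For all $t>0$,*

$$\mathbb E\|Z^0(t)\|_2^2=\frac2n(\operatorname{tr}Q_{2t}-1),\qquad
\frac{\operatorname{Var}\|Z^0(t)\|_2^2}{(\mathbb E\|Z^0(t)\|_2^2)^2}\le C\big\{n^{-1}+(t\wedge1)^{d/2}\big\}.\tag{28}$$

*If $\varepsilon\le t\to0$, then*

$$\|Z^0(t)\|_2=(1+o_{\mathbb P}(1))\sqrt{2/n}\,(8\pi t)^{-d/4},\qquad
\frac{\|Z^0(t)\|_1}{\|Z^0(t)\|_2}\longrightarrow\sqrt{2/\pi}\int\sqrt f\,dx\tag{29}$$

*in probability.*

*Proof.* The field $Z^0(t)$ is the average of the independent centered vectors $\Theta_i=q_t(\cdot,Y_i)-q_t(\cdot,X_i)$. Their covariance $\Sigma$ has eigenvalues $2e^{-2\lambda_it}$, $i\ge1$. This gives the mean. By (9),

$$\operatorname{tr}Q_{2t}=\int q_{2t}(x,x)f(x)\,dx\sim(8\pi t)^{-d/2}\qquad(t\to0).$$

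The density cancels in this integral.

Expanding the fourth moment gives

$$\operatorname{Var}\|Z^0(t)\|_2^2\le n^{-3}\,\mathbb E\|\Theta_1\|_2^4+2n^{-2}\operatorname{tr}\Sigma^2.$$

We have $\|\Theta_1\|_2^2\le C\operatorname{tr}\Sigma$, by (11) for $t\le1$ and by the spectral gap for $t>1$. Also $\operatorname{tr}\Sigma^2\le\min(2,\operatorname{tr}\Sigma)\operatorname{tr}\Sigma$. These bounds prove (28) and the first part of (29).

At each fixed $x$, the variance of $Z^0(t)(x)$ is asymptotic to $2(8\pi t)^{-d/2}/(nf(x))$. Each summand is $O(t^{-d/2}/n)$, and $nt^{d/2}\to\infty$. Lindeberg's theorem applies, and the bounded normalized second moments give convergence of first absolute moments. By dominated convergence,

$$\mathbb E\|Z^0(t)\|_1\sim\sqrt{2/n}\,(8\pi t)^{-d/4}\sqrt{2/\pi}\int\sqrt f\,dx.$$

Replacing one observation changes this norm by at most $2/n$. By the Efron–Stein inequality its variance is $O(1/n)$, which is negligible relative to its squared mean. □

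### 6.2 Inverting the profile

*Proof of Theorem 2.2.* By Lemma 3.1, $R_j$ is nonincreasing. Hence

$$\{\tau\le j\}=\{R_j\le\eta_n\},\tag{30}$$

and it suffices to evaluate the residual at deterministic indices.

(i) Put $t_*=(8\pi)^{-1}\{2/(n\eta_n^2)\}^{2/d}$. The hypotheses give $t_*\to0$ and $t_*/\varepsilon\ge c\,n^{4c_0/d}$. They also give $\varepsilon\|V\|_2=o(\eta_n)$. Fix $x>0$ and let $j=\lfloor xt_*/\varepsilon\rfloor$. Then $s_n(j\varepsilon)=O(\eta_n)$. Theorem 2.4 and (29) give

$$R_j/\eta_n\longrightarrow x^{-d/4}\quad\text{in probability}.$$

Applying (30) with $x<1$ and with $x>1$ proves (2).

(ii) For fixed $t>0$, the central limit theorem in the Hilbert space $L^2(\mu)$ gives

$$Z(t)/\sigma_n\ \Rightarrow\ \sum_{i\ge1}\xi_ie^{-\lambda_it}e_i.\tag{31}$$

By the semigroup property, the same limit holds along times converging to $t$. Thus Theorem 2.4 gives $R_{\lfloor t/\varepsilon\rfloor}/\sigma_n\Rightarrow F(t)$.

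The function $F$ is almost surely continuous and strictly decreasing to zero. In the deterministic case this uses $V\ne0$, which holds because $f$ is nonconstant. Hence $\{F(t)\le\ell\}=\{T_\ell\le t\}$. By (30),

$$\mathbb P(\varepsilon\tau\le t)\longrightarrow\mathbb P(T_\ell\le t)$$

whenever $\mathbb P(F(t)=\ell)=0$. In the deterministic case this excludes at most one $t$.

In the random cases, conditioning on $(G_i)_{i\ge2}$ shows that $F(t)$ has no atoms. Also $F(0+)=\infty$ almost surely. This proves (3) and the assertion about the law of $T_\ell$.

(iii) Fix $x\in\mathbb R$ and put

$$j=\Big\lfloor\frac{\log(\sigma_n/\eta_n)+x}{\lambda_1\varepsilon}\Big\rfloor,\qquad t=j\varepsilon,\qquad \Xi=\Big(\sum_{\lambda_i=\lambda_1}\xi_i^2\Big)^{1/2}.$$

Then $t\to\infty$ and $t\le n^c$. On mean-zero functions, $e^{\lambda_1(t-1)}Q_{t-1}$ converges in operator norm to the projection onto the first eigenspace. Apply this to (31) at time one. It gives $e^{\lambda_1t}\|Z(t)\|_2/\sigma_n\Rightarrow\Xi$.

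Since $e^{\lambda_1t}s_n(t)=O(\sigma_n)$, Theorem 2.4 yields $R_j/\eta_n\Rightarrow e^{-x}\Xi$. By (30), the distribution function of the left side of (4) converges to $\mathbb P(\Xi\le e^x)$ at every continuity point. □

*Proof of Corollary 2.5.* For (a), the $L^1(\mu_n)$ residual is also nonincreasing. Repeat the proof of Theorem 2.2(i), using $p=1$ in (5) and the second part of (29).

For (b), we have

$$\frac{\mathcal J_{i+1}-\mathcal J_i}\varepsilon=-\int\log\rho_i\,d\mu_n+\int\log\tilde\rho_i\,d\nu_n.$$

Both $\rho_i\mu_n$ and $\tilde\rho_i^{-1}\nu_n$ are probability measures. On $\Omega_n$, the right side therefore equals

$$\tfrac12(1+O(\theta))(R_i^2+\widetilde R_i^2),\qquad \widetilde R_i^2=\int(\tilde\rho_i-1)^2\tilde\rho_i^{-1}\,d\nu_n.$$

The kernels $A_{i+1}$ and $B_i$ are the two conditional laws of one plan with marginals $\mu_n$ and $\tilde\rho_i^{-1}\nu_n$. By (6) and Jensen's inequality, $R_{i+1}\le\widetilde R_i\le R_i$. Up to factors $1+O(\theta)$, the gap $\mathcal J_\infty-\mathcal J_j$ thus lies between $\varepsilon\sum_{i>j}R_i^2$ and $\varepsilon\sum_{i\ge j}R_i^2$.

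Put

$$m_n(t)=\frac2n\int_t^\infty(\operatorname{tr}Q_{2s}-1)\,ds\ \sim\ \frac2n\int_t^1(8\pi s)^{-d/2}\,ds.$$

This has the same order as $\int_t^\infty s_n(s)^2\,ds$. By (21), the indices with $i\varepsilon>n^c$ contribute less than any power of $n$. For the other indices use (5), the monotonicity of $\|Z(s)\|_2$, and $\varepsilon=o(t)$. Both sums then equal $\int_t^\infty\|Z(s)\|_2^2\,ds+o_{\mathbb P}(m_n(t))$.

This integral has mean $m_n(t)$. Since $d\ge2$, we have $n\,m_n(t)\to\infty$, so any fixed range $s\ge s_0>0$ contributes a vanishing fraction of the mean. By (28) and Minkowski's inequality, the standard deviation is $o(m_n(t))$. Evaluating $m_n(t)$ gives the stated constants. □

## 7 Scope and open questions

The theorems concern two independent samples from one fixed smooth positive density on the torus. They assume the exact heat kernel, the constant initialization, and a fixed exponent $0<\kappa<2/d$. Two different limiting densities are not treated.

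Within this model, the power law (2) is not proved for nonuniform densities in dimension $d\ge4$. The fluctuation bound in Lemma 5.1 holds in that case. The missing step is a better bound for the term $\mathcal B_m$ in Lemma 5.2 at short times.

At $\kappa=2/d$ a kernel window contains a bounded expected number of observations, and the comparison (15) is no longer available. We do not know whether the exponent $d/4$ persists there with a different constant.

## References

[1] S. Schubr. First-hit stopping and bias-corrected score inference in dimension three. Preprint, 20 October 2026.

[2] R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics* **21** (1967), 343–348.

[3] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *Advances in Neural Information Processing Systems* **26** (2013).

[4] J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems* **30** (2017). arXiv:1705.09634.

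[5] P. Ghosal and M. Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.

[6] L. Chizat, A. Delalande and T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.

[7] P. A. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM Journal on Matrix Analysis and Applications* **30** (2008), 261–275.

[8] K. He. Phase transition of the Sinkhorn–Knopp algorithm. arXiv:2507.09711.

[9] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

[10] R. J. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numerische Mathematik* **145** (2020), 771–836. arXiv:1712.03082.

[11] G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.

[12] K. Kato and B. Wang. Stability of entropic maps with statistical applications. arXiv:2612.46993.

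[13] P. Deift, G. Menon, S. Olver and T. Trogdon. Universality in numerical computations with random data. *Proceedings of the National Academy of Sciences* **111** (2014), 14973–14978.

[14] C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. *Foundations of Computational Mathematics* **23** (2023), 597–673.

[15] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* **4** (1984), 259–264.

[16] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E* **90** (2014), 012118.

[17] L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* **173** (2019), 433–477.

[18] N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics* **67** (2015), 1358–1383.

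[19] A. Gloria, S. Neukamm and F. Otto. Quantification of ergodicity in stochastic homogenization: optimal bounds via spectral gap on Glauber dynamics. *Inventiones Mathematicae* **199** (2015), 455–515.

[20] J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* **80** (1958), 931–954.

[21] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. In *Séminaire de Probabilités XXXI*, Lecture Notes in Mathematics **1655** (1997), 136–167.

[22] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics **1579**, Springer, 1994.

[23] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[24] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
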